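\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtcolorbox{keybox}{colframe=blue!60,colback=blue!4,boxrule=0.5pt,arc=5pt,breakable}

\newcommand\R{\mathbb{R}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\cR{\mathcal{R}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\dt{\Delta t}

\title{Provable recovery of a finite volume scheme by\\ $L_1$-regularised Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
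\maketitle

\begin{abstract}
Garnier, Viquerat and Hachem state that a deep ReLU Graph Neural Network (GNN), trained on two-cell meshes with an $L_0$ penalty to accuracy $\varepsilon$, reproduces the finite volume scheme for the heat equation on every mesh with error $O(\varepsilon/\dt)$. Their experiments use an $L_1$ penalty as a substitute. We show that the guarantee is false for $L_0$ and holds in a stronger form for $L_1$. With $L_0$, every near-minimiser fails to extrapolate, whichever finite two-cell dataset is used. With the unweighted $L_1$ penalty and seven explicit two-cell graphs, every global minimiser of a graph network of any depth and width \emph{equals} the scheme, for all meshes, time steps and temperatures. If the loss is within $\varepsilon$ of its minimum, the error is $O(m\varepsilon/\eta)$, where $m$ is the depth of one perceptron and $\eta$ is the penalty coefficient, which may be taken equal to $1$. The bound has no factor $1/\dt$, does not depend on the width or the number of message passing layers, and is optimal up to a factor $\log m$. A similar bound holds for a physics-informed loss without labels. When biases are present, our training amplitudes are exponential in the depth, and we prove that this is necessary.
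\end{abstract}

\section{Introduction}

\paragraph{Learned solvers and their guarantees}
A finite volume (FV) step computes a flux on each face of a mesh and adds up the fluxes around each cell. A message passing layer has the same shape, and GNNs are widely used as mesh-based simulators \cite{battaglia,pfaff}. The FV formula, however, applies to every mesh, while a network is trained on finitely many. One would like a training objective whose near-minimisers are forced to follow the formula everywhere.

\paragraph{Does sparsity select the scheme?}
Garnier, Viquerat and Hachem \cite{gvh} proposed such an objective for the heat equation, adapting the shortest-path analysis of Nerem et al.\ \cite{nerem}. It is the mean absolute error on two-cell meshes plus $\eta\|\theta\|_0$. Their main theorem (Theorem 4.3 there) bounds the error on any mesh by
\begin{equation}\label{eq:old}
2\varepsilon\,(1+2/\dt).
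\end{equation}
The argument counts weights. A signed quantity needs two ReLU channels, since $x=\sigma(x)-\sigma(-x)$, and the sparsest fit is meant to consist of those channels alone. On a finite dataset, though, one channel and two biases suffice: $x=\sigma(x+B)-B$ for large $B$. This fit is sparser, and it does not extrapolate.

\paragraph{From counting weights to weighing them}
An $L_1$ penalty charges for the size of $B$, so it can reject this shortcut. It is also the penalty used in the experiments of \cite{gvh,nerem}. Counting no longer applies to it, because a wide network can spread a signal over many small weights, let them cancel, or use one neuron for both signs. We control these effects with a determinant inequality for ReLU networks evaluated at two opposite inputs. When the inequality is nearly tight, almost all of the $L_1$ mass lies on two paths.

\paragraph{Contributions and outline.}\mbox{}

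\begin{keybox}
\begin{enumerate}
\item We prove that all near-minimisers of the $L_0$ objective fail to extrapolate, so that \eqref{eq:old} does not hold (Theorem \ref{thm:l0}).
\item We prove that $L_1$ training on seven two-cell graphs recovers the scheme: exactly at the minimum, and with an error linear in the excess loss near it (Theorem \ref{thm:main}). We deduce bounds for rollouts and for training without labels.
\item We show that the error bound is optimal up to a logarithm, and that large training amplitudes cannot be avoided (Section \ref{sec:sharp}).
\end{enumerate}
\end{keybox}

Sections \ref{sec:fv} and \ref{sec:gnn} define the scheme and the networks. Sections \ref{sec:main} and \ref{sec:sharp} state the results, and Section \ref{sec:related} compares them with earlier work. The appendices contain the proofs, which use no external results.

\section{Numerical framework}\label{sec:fv}

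We discretise $\partial_tT=\alpha\nabla^2T+S$ by the explicit two-point flux scheme \cite{egh}. A mesh is represented by its dual graph. Cell $r$ has volume $V_r$, temperature $T_r$ and source $S_r$. Adjacent cells $r\sim p$ share a face of area $A_{rp}$, and their centroids are at distance $\delta_{rp}$. Set
\[
\tau_{rp}=\alpha\frac{A_{rp}}{\delta_{rp}},\qquad
\beta_{rp}=\tau_{rp}(T_p-T_r),\qquad
\rho_r=\frac{\dt}{V_r},\qquad s_r=\dt\,S_r .
\]
A \emph{graph} $\cG$ includes all these data, so each graph has its own $\alpha$ and $\dt$. As in \cite{gvh}, the target is
\begin{equation}\label{eq:fv}
\cF(\cG)_r=T_r+s_r+\rho_r\sum_{p\sim r}\beta_{rp}.
\end{equation}
Our bounds involve two quantities:
\[
\|\cG\|=\max_r\bigl(|T_r|+|s_r|\bigr)+\max_r\rho_r\sum_{p\sim r}|\beta_{rp}|,
\qquad
\kappa(\cG)=\max\Bigl\{1,\ \max_r\rho_r\deg r\Bigr\}.
\]
The \emph{Fourier condition} is $\rho_r\sum_{p\sim r}\tau_{rp}\le1$ for all $r$. It implies $\kappa(\cG)\le\max\{1,1/\min\tau_{rp}\}$, a bound that does not involve $\dt$ and is unchanged when a planar mesh is rescaled. A graph is \emph{normalised} if it satisfies the Fourier condition and $|T_r|,|S_r|,\dt\le1$. In that case $\|\cG\|\le4$.

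\section{Graph neural networks}\label{sec:gnn}

\subsection{Message passing architecture}

Let $\sigma(x)=\max\{x,0\}$. An MLP consists of $m\ge2$ affine layers, with $\sigma$ applied after all but the last. Its hidden widths are arbitrary integers at least $2$.

\begin{definition}
An $L$-layer \emph{graph network} $\cM_\theta$ starts from $h^0_r=(T_r,s_r)$ and $e^0_{rp}=\beta_{rp}$ and computes, for $l=1,\dots,L$,
\begin{equation}\label{eq:gn}
e^l_{rp}=f^{\rm agg}_l\bigl(e^{l-1}_{rp},h^{l-1}_r,h^{l-1}_p\bigr),\qquad
h^l_r=f^{\rm up}_l\Bigl(h^{l-1}_r,\ \rho_r\sum_{p\sim r}e^l_{rp}\Bigr).
\end{equation}
The edge maps $f_l^{\rm agg}$ and node maps $f_l^{\rm up}$ are MLPs with separate parameters. The intermediate states have arbitrary positive dimensions, and the output is $\cM_\theta(\cG)_r=h^L_r\in\R$.

A \emph{static-edge network} is defined in the same way, with $\beta_{rp}$ in place of $e^{l-1}_{rp}$. Its weights on $\beta_{rp}$ in the layers $l\ge2$ are called \emph{re-reading weights} and are denoted by $\theta_{\rm re}$.
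\end{definition}

Section 3.1 of \cite{gvh} describes both forms: first the graph net blocks of \cite{battaglia}, which update their edges, and then a recursion with static edges. They coincide for $L=1$. The input features and the factor $\rho_r$ are those of the theorems in \cite{gvh}. Our results cover both forms, and also the smaller models whose edge MLPs do not read node states. Throughout,
\[
D=m(L+1),\qquad K=8(2D+5)e^{2D+5}.
\]

\subsection{Losses}

Let $\cL_{\rm MAE}$ be $|\cM_\theta(\cG)_r-\cF(\cG)_r|$, averaged over the nodes of each training graph and then over the graphs. For $\eta>0$ put
\[
\cL_0=\cL_{\rm MAE}+\eta\|\theta\|_0,\qquad \cL_1=\cL_{\rm MAE}+\eta\,\cR(\theta).
\]
For graph networks, $\cR(\theta)=\|\theta\|_1$ is the sum of the absolute values of all weights and biases. For static-edge networks we count the re-reading weights $K$ times: $\cR(\theta)=\|\theta\|_1+(K-1)\|\theta_{\rm re}\|_1$.

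\section{GNNs extrapolate under $L_1$ but not under $L_0$ regularisation}\label{sec:main}

\subsection{Training dataset}

We keep the training geometry of \cite{gvh}. The graph $G(T_1,T_2,S_1,S_2)$ consists of two adjacent equilateral triangles of side $2$, with a fixed diffusivity $\alpha_0$ and a fixed time step $\dt_0\le1$. On it, $\tau_{12}=\sqrt3\,\alpha_0$ and $\rho_r=\rho_0:=\dt_0/\sqrt3$. We write $\mu=\alpha_0\dt_0$ and assume the Fourier condition $\mu\le1$.

For an amplitude $R>0$, the seven \emph{probes} are the graphs
\[
G\bigl(RT,\ RT+Rq/\mu,\ Rs/\dt_0,\ Rs/\dt_0\bigr)
\]
with
\begin{equation}\label{eq:probes}
(T,s,q)\in\{\pm(1,0,0),\ \pm(0,1,0),\ \pm(0,0,1),\ (2,0,-1)\}.
\end{equation}
At cell $1$ of a probe, $(T_1,s_1,\rho_0\beta_{12})=R\,(T,s,q)$, and the label is $R(T+s+q)$. The first six probes are rescaled copies, with both signs, of the three nonzero corner cases of \cite{gvh}.

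\subsection{The sparsest networks do not generalise}

The printed hypothesis behind \eqref{eq:old} is $\cL_0<\varepsilon<\eta$, which forces $\theta=0$. The appendix of \cite{gvh} shows that the intended hypothesis is near-optimality. Under that hypothesis the conclusion fails.

\begin{theorem}[Failure of $L_0$ regularisation]\label{thm:l0}
Take any finite training set of graphs $G(T_1,T_2,S_1,S_2)$, and let $\cL_0(\theta)\le\inf\cL_0+\varepsilon$ with $\varepsilon<\eta$. Then $\|\theta\|_0\le D+4$, and
\[
\sup_{\cG,r}|\cM_\theta(\cG)_r-\cF(\cG)_r|\ \ge\
\begin{cases}1/2,&m\ge3,\\ \min\{1/2,\dt_0\},&m=2,\end{cases}
\]
where $\cG$ ranges over normalised two-cell meshes with diffusivity $\alpha_0$ and time step $\dt_0$.
\end{theorem}

The lower bound does not tend to zero with $\varepsilon$. The step of \cite{gvh} that fails is the claim that an exact fit needs $2D+4$ nonzero parameters. The proof is in Appendix \ref{app:l0}.

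\subsection{Main result}

\begin{assumption}\label{ass}
The training set consists of $N$ graphs labelled by $\cF$ and includes the seven probes. Moreover:
\begin{enumerate}[(a)]
\item $R\ge16(2D+5)N\eta$;
\item $R\ge K$, unless the architecture has no biases;
\item $\alpha_0\ge K$, unless the edge MLPs do not read node states.
\end{enumerate}
\end{assumption}

These conditions concern the training data only. The other $N-7$ graphs are arbitrary, and the training time step can be arbitrarily small.

\begin{keybox}
\begin{theorem}[Out-of-distribution generalisation under $L_1$ regularisation]\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumption \ref{ass}, for all $L\ge1$, $m\ge2$ and all widths. The loss $\cL_1$ attains its minimum. Suppose that
\[
\cL_1(\theta)\le\min\cL_1+\varepsilon,\qquad \xi:=\frac{\varepsilon}{\eta}\le\frac1{CD^2}.
\]
\begin{enumerate}[(i)]
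\item For every graph $\cG$ with $\kappa(\cG)\,\xi\le1/C$ and every node $r$,
\[
|\cM_\theta(\cG)_r-\cF(\cG)_r|\le C\,m\,\kappa(\cG)\,\xi\,\bigl(1+\|\cG\|\bigr).
\]
\item Let $\bar\theta$ keep the $2D+4$ parameters of largest modulus and set the others to zero. Then $\|\theta-\bar\theta\|_1\le C\xi$, and for every graph $\cG$ and every node $r$,
\[
|\cM_{\bar\theta}(\cG)_r-\cF(\cG)_r|\le C\,m\,\xi\,\|\cG\|.
\]
\end{enumerate}
In particular, every global minimiser of $\cL_1$ satisfies $\cM_\theta=\cF$ on all graphs.
\end{theorem}
\end{keybox}

For $\eta=1$ and normalised graphs, (i) gives $O(m\kappa\varepsilon)$ and (ii) gives $O(m\varepsilon)$, in place of the $O(\varepsilon/\dt)$ in \eqref{eq:old}. Neither part requires bounded temperatures or the Fourier condition on the test graph. The count $2D+4$ is the one that \cite{gvh} predicted for the $L_0$ penalty. The proof is in Appendices \ref{app:lemmas} and \ref{app:main}.

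\begin{corollary}[Rollouts]
In the setting of (i), let $\cG$ satisfy the Fourier condition and put $\epsilon_*=Cm\kappa(\cG)\xi$. Let $T^k$ and $\hat T^k$ be the iterates of $\cF$ and $\cM_\theta$ from the same initial temperature. Then, for $k\ge1$,
\[
\|\hat T^k-T^k\|_\infty\le\bigl(e^{3k\epsilon_*}-1\bigr)\Bigl(1+\|s\|_\infty+\max_{j<k}\|T^j\|_\infty\Bigr).
\]
\end{corollary}

\begin{proof}
Under the Fourier condition, the linear part of $\cF$ is a stochastic matrix and $\|\cG\|\le3\|T\|_\infty+\|s\|_\infty$. The errors $d_j=\|\hat T^j-T^j\|_\infty$ therefore satisfy
$d_{j+1}\le(1+3\epsilon_*)d_j+\epsilon_*(1+\|s\|_\infty+3\|T^j\|_\infty)$. Summing the geometric series gives the claim.
\end{proof}

\subsection{Training without labels}

It is reported in \cite{gvh}, on experimental evidence, that a physics-informed loss also leads to \eqref{eq:fv}. We prove this for the present features. Let $\cL_{\rm PINN}$ be the average, taken as for $\cL_{\rm MAE}$, of
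\[
\Bigl|\frac{h^L_r-T_r}{\dt}-S_r-\frac1{V_r}\sum_{p\sim r}\tau_{rp}(h^L_p-h^L_r)\Bigr|.
\]
As in \cite{gvh}, the Laplacian acts on the prediction. We discretise it by two-point fluxes.

\begin{corollary}[Physics-informed training]\label{cor:pinn}
Train on the seven probes without labels, under conditions (a)--(c) with $N=7$. If $\cL_{\rm PINN}+\eta\cR$ is within $\varepsilon$ of its infimum and
$\xi:=\varepsilon/\eta+48\,\alpha_0\dt_0\le1/(CD^2)$, then (i) and (ii) hold with this $\xi$.
\end{corollary}

The extra term involves only the training time step, which can be taken as small as desired without affecting any constant.

\section{The rate and the amplitude cannot be much improved}\label{sec:sharp}

In this section the architecture has biases, and all training graphs are of the form $G(T_1,T_2,S_1,S_2)$. The proofs are in Appendix \ref{app:sharp}.

\begin{proposition}[Optimality of the rate]\label{prop:rate}
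Under Assumption \ref{ass}, for every $\varepsilon>0$ there is a $\theta$ with $\cL_1(\theta)\le\min\cL_1+\varepsilon$ such that, at every node of every graph,
\[
|\cM_\theta(\cG)_r-\cF(\cG)_r|\ge\frac{m-1}{18\log(2m+3)}\cdot\frac\varepsilon\eta\cdot|\rho_r\deg r-\rho_0|.
\]
\end{proposition}

Since $\rho_0\le1/\sqrt3$, the last factor is at least $0.4\,\kappa(\cG)$ at a node with $\rho_r\deg r=\kappa(\cG)$. Hence the product $m\kappa\xi$ in (i) is optimal up to $\log m$.

\begin{proposition}[Necessity of large amplitudes]\label{prop:amp}
Let $D\ge12$, and suppose that all training features $|T_r|,|s_r|,|\beta_{rp}|$ are at most $\frac1{13}(3/2)^{\lfloor D/3\rfloor}$. Then every $\theta$ with $\cL_1(\theta)\le\inf\cL_1+\eta$ has relative error at least $1/24$ at a node of some two-cell graph.
\end{proposition}

Condition (b) is thus of the right order $e^{\Theta(D)}$. In particular, scaling all training features to $[-1,1]$ prevents exact recovery in deep networks with biases.

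\section{Related Work}\label{sec:related}

\paragraph{Extrapolation guarantees for graph networks}
Nerem et al.\ \cite{nerem} showed that an $L_0$-regularised loss on a few small graphs certifies that a min-aggregation network executes Bellman--Ford. The idea of using the regularised loss as a certificate is theirs. Wittig et al.\ \cite{wittig} replaced $L_0$ by a tailored $\ell_1$ penalty for the same algorithm, assuming a single coordinate before aggregation. This is the closest precedent for Theorem \ref{thm:main}. They also give a general Lipschitz theory, in which the training set is a cover of a bounded input space and grows with the required accuracy. Numeroso \cite{numeroso} extracts exact dynamic programs from accurate networks of any width with nonnegative weights and min aggregation. Kernel-regime results appear in \cite{xu,fetrat}, and failures on unseen local structures in \cite{yehudai}. Our problem differs in having signed data and sum aggregation. The optimal network then has two channels, and a lower bound on its norm must allow for cancellation between them.

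\paragraph{Graph networks for physical simulation}
The problem, the features, the training geometry and the two-channel implementation of \eqref{eq:fv} come from \cite{gvh}. Residual losses were popularised by \cite{raissi}; see \cite{li} for a recent FV version for GNNs.

\paragraph{Norms of deep networks}
Comparing a sum of layer norms with their product is standard \cite{neyshabur,dai}. Jacot \cite{jacot} showed that the weight decay cost per layer of a very deep network behaves like a rank, and Boursier and Flammarion \cite{boursier} showed that penalising biases changes which interpolant is selected. Lemma \ref{lem:chain} is inspired by the link between determinants and disjoint paths \cite{lindstrom,gv}, which we carry through the ReLU nonlinearity in a stable form.

\section{Conclusion}

The $L_1$ penalty selects the first-order FV scheme from seven two-cell examples, with a nearly optimal error bound, whereas the $L_0$ penalty selects networks that fail. Like \eqref{eq:old}, our theorem concerns near-minimisers and precomputed flux features. It does not show that gradient descent finds a near-minimiser, and it does not cover primitive geometric features or higher-order schemes. For static-edge networks with $L\ge2$, we do not know whether the extra charge on the re-reading weights can be removed.

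\appendix

\section{The sparsest GNN does not implement the scheme}\label{app:l0}

\begin{proof}[Proof of Theorem \ref{thm:l0}]
\emph{A sparse interpolant.} Choose $B$ so large that $\beta_{rp}+B>0$ and $\cF(\cG)_r+\rho_0B>0$ throughout the training set. Let $f_1^{\rm agg}$ compute $\sigma(\beta+B)$ along one channel, with $m$ unit weights and one bias. Let the first layer of $f_1^{\rm up}$ add $T$, $s$ and the aggregated message, which gives $\cF(\cG)_r+\rho_0B$. Pass this value through the remaining $mL-1$ affine layers of the node MLPs with unit weights, and subtract $\rho_0B$ at the output. The fit is exact and uses $(m+1)+3+(mL-1)+1=D+4$ parameters. Hence $\eta\|\theta\|_0\le\eta(D+4)+\varepsilon$, and so $\|\theta\|_0\le D+4$.

\emph{Test meshes.} Take two rectangles of width $\sqrt\mu$ that share a side of length $A$. Then $\rho\tau=1$, so the Fourier condition holds, and $\rho\to0$ as $A\to\infty$. The rescaled edge states $\rho e$ start from $q=\rho\beta_{12}=T_2-T_1$. By positive homogeneity of $\sigma$, they are computed by the same edge MLPs with their biases and node-reading weights multiplied by $\rho$. The output at cell $1$ therefore converges to a function $g(T_1,s_1,q)$, computed by the network with those parameters deleted.

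Suppose the supremum in the theorem is less than $1/2$. Then $|g(T,s,q)-(T+s+q)|<1/2$ whenever $|T|,|T+q|\le1$ and $|s|\le\dt_0$. We count the nonzero parameters of $g$.

\emph{Edge MLPs.} Suppose they have fewer than $2m$ nonzero weights in total. In a graph network, some matrix of $f_1^{\rm agg}$ then has at most one nonzero entry, and all messages are functions of the output of $f_1^{\rm agg}$. In a static-edge network, at most one edge MLP is not identically zero, and it has such a matrix. In both cases $g(0,0,q)$ depends on $q$ through at most one ReLU neuron: the target of that entry if the matrix is the first of its MLP, and its source otherwise. This neuron has value $a_+\sigma(q)+a_-\sigma(-q)$ with $a_\pm\ge0$. If $a_+\le a_-$, it takes the same value at $q=1$ and at some $q\in[-1,0]$, and the other case is symmetric. Two targets at distance at least $1$ thus receive the same output, a contradiction.

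\emph{Node MLPs.} All messages vanish when $q=0$, and $g(T,0,0)$ is not constant. So there is a path of $mL$ nonzero weights from $T$ to the output. A further weight must read a message, since $g$ depends on $q$. The last affine layer has nonnegative inputs and produces both signs, so it has a second nonzero parameter.

Altogether $\|\theta\|_0\ge2m+mL+2=D+m+2$, which is impossible for $m\ge3$. If the supremum is also less than $\dt_0$, then $g(0,\dt_0,0)\ne g(0,-\dt_0,0)$, so one more weight reads $s$. This is impossible for $m=2$ as well.
\end{proof}

\section{Two lemmas on ReLU networks}\label{app:lemmas}

For a matrix, $\|\cdot\|_1$ always denotes the sum of the absolute values of its entries, which we also call its \emph{mass}.

\subsection{A determinant inequality and its stability}

A \emph{chain} of length $n$ is a bias-free network $f:\R\to\R$ with matrices $W_1,\dots,W_n$, in which each layer is either linear or ReLU. The input (layer $0$) and the output (layer $n$) count as linear, and no two consecutive layers are linear. Put $c_j=\|W_j\|_1/2$.

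\begin{lemma}\label{lem:chain}
Let $f$ be a chain with $f(1)>0>f(-1)$. There are $\chi_1,\dots,\chi_n\ge0$, with sum $\chi$, such that
\begin{equation}\label{eq:chain}
\prod_{j=1}^nc_j^2=e^{\chi}\,f(1)\,|f(-1)|.
\end{equation}
If $n\chi\le10^{-3}$, then each $W_j$ has two \emph{main entries} with the following properties.
\begin{enumerate}[(a)]
\item The main entries form two paths from input to output that share no ReLU neuron.
\item Their moduli lie in $[c_j/2,(1+\sqrt{\chi_j})c_j]$, and the other entries of $W_j$ have total mass at most $4\chi_jc_j$.
\item Two main entries that leave the same neuron have opposite signs.
\item If only the main entries are kept, layer $j$ is $(1+\sqrt{\chi_j})c_j$-Lipschitz for the $\ell_1$ norms, and for each input at most one neuron per layer is nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a potential.} To each neuron $i$ attach the vector $z_i\in\R^2$ of its values at the inputs $1$ and $-1$. For $z=(z',z'')\in\R^2$ let
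\[
\cZ(z)=\operatorname{conv}\{\pm z,\ \pm\sigma(z),\ \pm\sigma(-z)\}.
\]
If $z'z''\ge0$, this is the segment $[-z,z]$. Otherwise it is the hexagon with vertices $\pm z$, $\pm(z',0)$, $\pm(0,z'')$. For neurons $i,i'$ of one layer, possibly equal, put
\[
\Psi_{ii'}=\max\{|\det(p,p')|:\ p\in\cZ(z_i),\ p'\in\cZ(z_{i'})\},
\]
and let $\psi_j$ be the largest $\Psi_{ii'}$ in layer $j$. Checking the vertices gives $\Psi_{ii}=\max\{0,-z_i'z_i''\}$. Thus $\Psi_{ii}=0$ in ReLU layers, $\psi_0=1$, and $\psi_n=f(1)|f(-1)|$.

\emph{Step 2: propagation.} Let neuron $i$ have incoming weights $w_{ik}$ and pre-activation $y=\sum_kw_{ik}z_k$. The Minkowski sum $Q=\sum_k|w_{ik}|\cZ(z_k)$ is convex and symmetric, and it contains $y$. We claim that $\sigma(Q)\subset Q$.

The map $\sigma$ sends each generator of $\cZ(z_k)$ to a generator or to $0$, and it is coordinatewise sublinear. So for each $p\in Q$ there is $\bar p\in Q$ with $\bar p\ge\sigma(p)$ coordinatewise. If $p\ge0$ or $p\le0$, then $\sigma(p)\in\{p,0\}\subset Q$. If $p_1>0>p_2$, the segment from $p$ to $\bar p$ contains a point $(x,0)$ with $x\ge p_1$. Since $0\in Q$, we get $\sigma(p)=(p_1,0)\in Q$. The remaining case is symmetric.

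It follows that $\cZ(z_i)\subset Q$, whether $z_i=y$ or $z_i=\sigma(y)$. By bilinearity of the determinant,
\begin{equation}\label{eq:off}
\Psi_{ii'}\le\sum_{k,k'}|w_{ik}|\,|w_{i'k'}|\,\Psi_{kk'}.
\end{equation}
For $i=i'$ we need a better bound. If $\Psi_{ii}>0$, the layer is linear, so the preceding one is ReLU. Then $z_i=U-V$, where $U=\sum_k\sigma(w_{ik})z_k$ and $V=\sum_k\sigma(-w_{ik})z_k$ are nonnegative. If, say, $z_i'>0>z_i''$, then
\[
\det(U,V)=(V_1+z_i')(U_2+|z_i''|)-U_2V_1\ge z_i'|z_i''|.
\]
Consequently
\begin{equation}\label{eq:diag}
\Psi_{ii}\le\sum_{k,k'}\sigma(w_{ik})\,\sigma(-w_{ik'})\,\Psi_{kk'}.
\end{equation}

In each layer $j$, fix an unordered pair $\{i,i'\}$ that attains $\psi_j$. For $j\ge1$, let $(x,x')=(|w_{i\cdot}|,|w_{i'\cdot}|)$ if $i\ne i'$, and $(x,x')=(\sigma(w_{i\cdot}),\sigma(-w_{i\cdot}))$ if $i=i'$. These two vectors use disjoint entries of $W_j$, so
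\begin{equation}\label{eq:step}
\psi_j\le\sum_{k,k'}x_kx'_{k'}\Psi_{kk'}\le\|x\|_1\|x'\|_1\,\psi_{j-1}\le c_j^2\,\psi_{j-1}.
\end{equation}
As $\psi_n>0$, all $\psi_j$ and $c_j$ are positive. Defining $\chi_j\ge0$ by $\psi_j=e^{-\chi_j}c_j^2\psi_{j-1}$ proves \eqref{eq:chain}.

\emph{Step 3: the chosen pair is isolated.} Assume now that $n\chi\le10^{-3}$. By homogeneity we may rescale each matrix so that $c_j=1$; this does not change the $\chi_j$. Then $\|x\|_1\|x'\|_1\ge1-\chi_j$ and $\|x\|_1+\|x'\|_1\le2$. Hence both norms are within $\sqrt{\chi_j}$ of $1$, and the rows other than $i,i'$ have total mass at most $2-2\sqrt{1-\chi_j}\le2\chi_j$.

By \eqref{eq:off}, a pair that involves one of those rows has $\Psi\le4\chi_j\psi_{j-1}$. If $i\ne i'$, then \eqref{eq:diag} gives $\Psi_{ii},\Psi_{i'i'}\le\frac14(1+\sqrt{\chi_j})^2\psi_{j-1}$. So every pair in layer $j$ other than the chosen one has $\Psi\le\psi_j/2$. In layer $0$ there is no other pair.

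\emph{Step 4: the main entries.} Let $\{k,k'\}$ be the chosen pair of layer $j-1$. Put $\Pi=x_kx'_{k'}+x_{k'}x'_k$ if $k\ne k'$, and $\Pi=x_kx'_k$ otherwise. The first inequality in \eqref{eq:step} and Step 3 for layer $j-1$ give
\[
1-\chi_j\le\tfrac12\|x\|_1\|x'\|_1+\tfrac12\Pi\le\tfrac12+\tfrac12\Pi .
\]
Let $p=(x_k+x'_{k'})/2$. Let $p'=(x_{k'}+x'_k)/2$ if $k\ne k'$, and $p'=0$ otherwise. Then $p+p'\le1$, and after exchanging $k$ and $k'$ we may assume $p\ge p'$. Therefore
\[
1-2\chi_j\le\Pi\le p^2+p'^2\le p .
\]
Take as main entries those that correspond to $x_k$ and $x'_{k'}$. The other entries have mass $2-2p\le4\chi_j$, so each main modulus lies between $1-\sqrt{\chi_j}-4\chi_j$ and $1+\sqrt{\chi_j}$. This proves (b). The main entries join the chosen pair of layer $j-1$ to that of layer $j$, and the chosen pair of a ReLU layer consists of distinct neurons. This proves (a).

\emph{Step 5: signs.} At layer $j$, the largest $\|z_i\|_\infty$ grows by a factor of at most $1+\sqrt{\chi_j}$. This follows from the row masses in Step 3, except for a chosen neuron $i=i'$, where we use $|U-V|\le\max\{U,V\}$ coordinatewise. Since $\sum_j\sqrt{\chi_j}\le\sqrt{n\chi}$, all neurons satisfy $\|z_i\|_\infty\le2$.

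Suppose that $k=k'$ and that both main entries have the same sign $\epsilon$. Then layer $j$ is ReLU, and by (b) the vectors $z_i$ and $z_{i'}$ are each within $8\chi_j$, in sup norm, of a multiple of $\sigma(\epsilon z_k)$ of norm at most $4$. Hence $\psi_j=|\det(z_i,z_{i'})|\le96\chi_j$. This contradicts $\psi_j\ge e^{-\chi}$ and proves (c).

If the two main entries have different sources, the Lipschitz bound in (d) is immediate. If they have the same source, it follows from (c) and
$|\sigma(y)-\sigma(\tilde y)|+|\sigma(-y)-\sigma(-\tilde y)|=|y-\tilde y|$.
The same two cases show by induction that at most one neuron per layer is nonzero.
\end{proof}

\subsection{Perturbing the parameters}

\begin{lemma}\label{lem:pert}
Let $(\Phi_j)$ and $(\bar\Phi_j)$ be two finite sequences of composable maps between the same normed spaces. Suppose that $\bar\Phi_j(0)=0$, that $\bar\Phi_j$ is $\ell_j$-Lipschitz with $\ell_j\ge1$, and that
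$\|\Phi_j(X)-\bar\Phi_j(X)\|\le\omega_j+\gamma_j\|X\|$ with $\omega_j,\gamma_j\ge0$. Then the two compositions differ at $X_0$ by at most
\[
Me^{\gamma}\bigl(\omega+\gamma\|X_0\|\bigr),\qquad M=\prod_j\ell_j,\quad\omega=\sum_j\omega_j,\quad\gamma=\sum_j\gamma_j .
\]
\end{lemma}

\begin{proof}
After $j$ steps the barred trajectory has norm at most $\ell_1\cdots\ell_j\|X_0\|$. If $d_j$ is the distance between the trajectories divided by $\ell_1\cdots\ell_j$, it follows that $d_j\le(1+\gamma_j)d_{j-1}+\omega_j+\gamma_j\|X_0\|$. Iterate from $d_0=0$.
\end{proof}

We apply this to \eqref{eq:gn}, viewed as a sequence of $2mL$ steps. Each step applies one MLP layer to all edges or to all nodes and leaves the other array unchanged. The norm of a state $X=(h,e)$ is
\[
\|X\|=\max_r\|h_r\|_1+\max_r\rho_r\sum_{p\sim r}\|e_{rp}\|_1,
\]
so $\|X_0\|=\|\cG\|$. A step with matrix $W$ is $(1+\|W\|_1)$-Lipschitz. Changing one parameter by $\zeta$ contributes at most the following amounts.
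\begin{center}
\begin{tabular}{ll}
\hline
bias of a node MLP & $|\zeta|$ to $\omega$\\
bias of an edge MLP & $|\zeta|\max_r\rho_r\deg r$ to $\omega$\\
re-reading weight & $|\zeta|\max_r\rho_r\sum_p|\beta_{rp}|$ to $\omega$\\
edge MLP weight that reads a node state & $|\zeta|\max_r\rho_r\deg r$ to $\gamma$\\
any other weight & $|\zeta|$ to $\gamma$\\
\hline
\end{tabular}
\end{center}
These estimates hold for arbitrary initial node and edge features.

\section{Recovery of the scheme under $L_1$ regularisation}\label{app:main}

\paragraph{Proof sketch}
\begin{enumerate}
\item We build an exact network, whose norm $\Lambda$ will turn out to be minimal.
\item On the probes, the biases and some other parameters cost more than they can gain. Without them, the network restricts to three overlapping chains.
\item Lemma \ref{lem:chain} shows that these chains cost essentially at least $\Lambda$, and that near equality leaves only $2D+4$ significant weights.
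\item The seven probes determine the function computed by those weights.
\end{enumerate}
We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$.

\subsection{The reference network}

Let $b\in(0,1)$ be the unique solution of $b^{m+1}(2b^{m+1}+b)^{mL-1}=1$, and put
\[
a=b^{m+1},\qquad t=2a+b,\qquad\text{so that}\qquad a\,t^{mL-1}=1 .
\]
Then $1<t\le3b$, and $2a>1-b\ge(1-a)/(m+1)$. Hence
\begin{equation}\label{eq:abt}
\tfrac13<b<1<t<3,\qquad \tfrac1{2m+3}<a<b .
\end{equation}
Let $I=\{1,\dots,D,u,v\}$. Set $\lambda_j=b$ for $j\le m+1$, $\lambda_j=t$ for $m+2\le j\le D$, and $\lambda_u=\lambda_v=a$. Put $\Lambda=2\sum_{\iota\in I}\lambda_\iota$.

The reference network $\theta^*$ is built from $x=\sigma(x)-\sigma(-x)$. Its first edge MLP computes $b^m\beta$ with two weights of modulus $b$ per layer. The first layer of $f_1^{\rm up}$ computes
\[
\sigma\Bigl(\pm\bigl(aT_r+as_r+b\,\rho_r\textstyle\sum_pe^1_{rp}\bigr)\Bigr)=\sigma\bigl(\pm a\cF(\cG)_r\bigr).
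\]
Each of the remaining $mL-1$ layers of the node MLPs has two weights of modulus $t$. The two channels are subtracted at the end of each MLP and separated again at the start of the next. All other parameters vanish. Thus $\cM_{\theta^*}=\cF$ on all graphs, and $\cR(\theta^*)=\Lambda$.

For positive numbers $(c_\iota)_{\iota\in I}$ define
\[
\Gamma_q=\prod_{j=1}^Dc_j,\qquad\Gamma_T=c_u\prod_{j=m+2}^Dc_j,\qquad\Gamma_s=c_v\prod_{j=m+2}^Dc_j,
\]
and let $\phi(x)=x-1-\log x\ge0$. We sum the identities $c_\iota=\lambda_\iota+\lambda_\iota\log(c_\iota/\lambda_\iota)+\lambda_\iota\phi(c_\iota/\lambda_\iota)$. Since $t=2a+b$, and all three products equal $1$ when $c=\lambda$, this gives
\begin{equation}\label{eq:cost}
2\sum_\iota c_\iota=\Lambda+a\log\Gamma_T^2+a\log\Gamma_s^2+b\log\Gamma_q^2+2\sum_\iota\lambda_\iota\phi(c_\iota/\lambda_\iota).
\end{equation}
Taking $c\equiv1$ gives the upper bound below. The AM--GM inequality for $\lambda_1,\dots,\lambda_D$ gives the lower one:
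\begin{equation}\label{eq:Lambda}
2D\le\Lambda\le2D+4 .
\end{equation}

\subsection{A certificate of extrapolation}

Let $E(\theta)$ be the largest error of $\cM_\theta$ at cell $1$ of a probe, divided by $R$.

\begin{proposition}\label{prop:cert}
Assume conditions (b) and (c) of Assumption \ref{ass}. If $E(\theta)\le1/4$ and $\cR(\theta)\le2D+5$, then
\[
\cR(\theta)+24E(\theta)\ge\Lambda .
\]
If, in addition, $\cR(\theta)+24E(\theta)\le\Lambda+\xi$ with $\xi\le1/(CD^2)$, then conclusions (i) and (ii) of Theorem \ref{thm:main} hold with this $\xi$.
\end{proposition}

\begin{proof}
\emph{Step 1: auxiliary parameters.} Obtain $\theta^0$ from $\theta$ by setting three groups of parameters to zero: the biases, the edge MLP weights that read node states, and the re-reading weights. Let $B_1,B_2,B_3$ be their contributions to $\cR(\theta)$, and let $B=B_1+B_2+B_3$. Then $\cR(\theta)=\|\theta^0\|_1+B$.

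On a probe we have $\|X_0\|\le3R/\mu$, $\rho_0|\beta_{rp}|\le R$ and $\rho_0\le1$. Lemma \ref{lem:pert} applies with $M\le e^{\|\theta^0\|_1}$, $\omega\le B_1+RB_3/K$ and $\gamma\le\rho_0B_2$. Since $3\rho_0/\mu=\sqrt3/\alpha_0$,
\begin{equation}\label{eq:E0}
E_0:=E(\theta^0)\le E(\theta)+e^{2D+5}\Bigl(\frac{B_1}R+\frac{\sqrt3B_2}{\alpha_0}+\frac{B_3}K\Bigr)\le E(\theta)+\frac{B}{4(2D+5)} .
\end{equation}
As $B\le2D+5$ and $D\ge4$, we obtain $E_0\le1/2$ and $24E(\theta)\ge24E_0-B/2$.

\emph{Step 2: three chains.} The edge MLPs of $\theta^0$ are positively homogeneous. So on a two-cell graph its output at cell $1$ is $g(T_1,s_1,\rho_0\beta_{12})$, where $g(T,s,q)$ is the following bias-free network with $D$ layers. Layers $1,\dots,m$ apply $f_1^{\rm agg}$ to $q$. For $1\le l\le L$, layers $lm+1,\dots,(l+1)m$ apply $f_l^{\rm up}$ and, if $l<L$, also $f_{l+1}^{\rm agg}$ side by side. Layer $j$ is linear exactly when $m$ divides $j$.

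Let $W_j$ be the matrix from layer $j-1$ to layer $j$, where layer $0$ is the input $q$. The inputs $T$ and $s$ enter layer $m+1$ through two further columns $u$ and $v$. Every weight of $\theta^0$ occurs exactly once in $W_1,\dots,W_D,u,v$. No weight leads from a neuron of a node MLP to a neuron of an edge MLP.

The function $g(0,0,\cdot)$ is a chain with matrices $W_1,\dots,W_D$. The functions $g(\cdot,0,0)$ and $g(0,\cdot,0)$ are chains with matrices $u,W_{m+2},\dots,W_D$ and $v,W_{m+2},\dots,W_D$. By homogeneity, $g$ is within $E_0$ of $T+s+q$ at the seven points \eqref{eq:probes}. In particular, each of the three chains satisfies $f(1),-f(-1)\ge1-E_0\ge e^{-2E_0}$.

\emph{Step 3: the excess cost.} Let $c_j,c_u,c_v$ be half the masses of $W_j,u,v$. Let $\chi^q,\chi^T,\chi^s$ be the numbers $\chi$ that Lemma \ref{lem:chain} assigns to the three chains. By \eqref{eq:chain}, $\log\Gamma_x^2\ge\chi^x-4E_0$ for $x\in\{q,T,s\}$. Insert this in \eqref{eq:cost}, and use $2a+b<3$ and Step 1:
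\begin{equation}\label{eq:excess}
\cR(\theta)+24E(\theta)-\Lambda\ \ge\ \frac B2+12E_0+a\chi^T+a\chi^s+b\chi^q+2\sum_\iota\lambda_\iota\phi(c_\iota/\lambda_\iota).
\end{equation}
All terms on the right are nonnegative, which proves the first assertion. From now on their sum is at most $\xi$, and $D^2\xi$ is smaller than a suitable absolute constant.

\emph{Step 4: pruning.} By \eqref{eq:abt} and \eqref{eq:excess},
\[
\chi^q\le3\xi,\qquad\chi^T,\chi^s\le(2m+3)\xi,\qquad\tfrac12\lambda_\iota\le c_\iota\le2\lambda_\iota\quad(\iota\in I).
\]
So Lemma \ref{lem:chain}(a)--(d) applies to all three chains. By (b), the main entries of a matrix are its two entries of largest modulus. The three chains therefore have the same main entries in $W_{m+2},\dots,W_D$.

By (a), the main entries of each of $u$, $v$ and $W_{m+1}$ end at the same two neurons of layer $m+1$, namely the sources of the main entries of $W_{m+2}$. These neurons belong to $f_1^{\rm up}$, because $u$ vanishes elsewhere. As no weight leads from a node MLP to an edge MLP, both paths remain in the node MLPs from there on.

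Let $\bar\theta$ keep only the $2D+4$ main entries. By (b) and \eqref{eq:excess},
\begin{equation}\label{eq:dist}
\|\theta-\bar\theta\|_1\le B+24\chi^q+8a\chi^T+8a\chi^s\lesssim\xi .
\end{equation}
Each main entry has modulus at least $a/4$, which exceeds the bound \eqref{eq:dist}. So this is the $\bar\theta$ of (ii).

Since $\phi(x)\ge\frac12\log^2x$ for $x\ge1$, and $\lambda_j>1/3$, the Cauchy--Schwarz inequality gives $\sum_{j=1}^D\sigma(\log(c_j/\lambda_j))\le\sqrt{3D\xi}$. Likewise $\sum_j(\chi_j^q)^{1/2}\le\sqrt{3D\xi}$. Hence, for every $J\subset\{1,\dots,D\}$,
\begin{equation}\label{eq:prod}
\prod_{j\in J}\bigl(1+(\chi^q_j)^{1/2}\bigr)c_j\ \lesssim\ \prod_{j\in J}\lambda_j\ \le\ t^{mL-1}=\frac1a\ \lesssim\ m .
\end{equation}
Now consider the steps of $\cM_{\bar\theta}$ on any graph. Those of $f_l^{\rm agg}$ with $l\ge2$ have zero matrices. The first step of $f_1^{\rm up}$ has Lipschitz constant $\lesssim1$. By (d), every other step has Lipschitz constant at most $\max\{1,(1+(\chi_j^q)^{1/2})c_j\}$, where $j$ is its layer in $g$. So $\bar\theta$ satisfies the hypotheses of Lemma \ref{lem:pert} with $M\lesssim m$. Together with \eqref{eq:dist}, this gives
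\begin{equation}\label{eq:close}
|\cM_\theta(\cG)_r-\cM_{\bar\theta}(\cG)_r|\lesssim m\,\kappa(\cG)\,\xi\,(1+\|\cG\|)\qquad\text{if }\kappa(\cG)\xi\le1 .
\end{equation}

Let $\bar g$ be the analogue of $g$ for $\bar\theta$. Apply the same estimate to $\theta^0$ and $\bar\theta$ on two adjacent nodes with $\rho_r=1$, node features $(T,s)$ and edge features $q$. Since $E_0\le\xi/12$, we find that $\bar g$ is within some $\epsilon_1\lesssim m\xi$ of $T+s+q$ at the seven points \eqref{eq:probes}. We may assume $\epsilon_1\le1/10$.

\emph{Step 5: the function computed by $\bar\theta$.} On an arbitrary graph put $Q^\pm=\rho_r\sum_p\sigma(\pm\beta_{rp})$, so that $\cF(\cG)_r=T_r+s_r+Q^+-Q^-$. By homogeneity, the first aggregated message of $\bar\theta$ equals $Q^+f_1^{\rm agg}(1)+Q^-f_1^{\rm agg}(-1)$.

By (c), the main entries of $u$ have opposite signs. Call their targets $i_+$ and $i_-$ accordingly. The pre-activations of these neurons are linear in $(T_r,s_r,Q^+,Q^-)$. The output is a positively homogeneous function $H_0$ of their two values, and its Lipschitz constant is $\lesssim1/a$ by \eqref{eq:prod}. The points $\pm(1,0,0)$ and the bound $\|u\|_1\le4a$ show that $H_0(1,0)$ and $-H_0(0,1)$ are at least $(1-\epsilon_1)/(4a)$. Rescaling the two neurons by these positive numbers, we can write
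\[
\cM_{\bar\theta}(\cG)_r=H\bigl(\sigma(y_+),\sigma(-y_-)\bigr),\qquad
y_\pm=k_1^\pm T_r+k_2^\pm s_r+k_3^\pm Q^+-k_4^\pm Q^- .
\]
Here the coefficients do not depend on $\cG$, the Lipschitz constant of $H$ is $\lesssim1$, and $H(z,0)=z$ and $H(0,z)=-z$ for $z\ge0$. We show that all eight coefficients are $1+O(\epsilon_1)$.
\begin{itemize}
\item The $k_1^\pm$ are positive, so the points $\pm(1,0,0)$ give $|k_1^\pm-1|\le\epsilon_1$.
\item By (c) for $v$, the $k_2^\pm$ have the same sign. It is positive because $\bar g(0,1,0)>0$. The points $\pm(0,1,0)$ then give $|k_2^\pm-1|\le\epsilon_1$.
\item At each of the points $\pm(0,0,1)$, at most one of $i_+,i_-$ is nonzero by (d), and the sign of the output determines which. Hence $|k_3^+-1|\le\epsilon_1$ and $|k_4^--1|\le\epsilon_1$.
\item At $(2,0,-1)$ we have $y_-=2k_1^--k_4^->0$, so the output is $\sigma(2k_1^+-k_4^+)$. It is within $\epsilon_1$ of $1$, so $|k_4^+-1|\le3\epsilon_1$.
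\item Each of $i_+,i_-$ reads a single coordinate of the message. By (d), $f_1^{\rm agg}(-1)$ has at most one nonzero coordinate. Since $k_4^+k_4^-\ne0$, both neurons read that coordinate. Thus $k_3^-k_4^+=k_3^+k_4^-$, and $|k_3^--1|\lesssim\epsilon_1$.
\end{itemize}
It follows that $|y_\pm-\cF(\cG)_r|\lesssim\epsilon_1\|\cG\|$. As $H(\sigma(y),\sigma(-y))=y$ for all real $y$, we conclude that
\[
|\cM_{\bar\theta}(\cG)_r-\cF(\cG)_r|\lesssim m\,\xi\,\|\cG\| .
\]
With \eqref{eq:dist} this proves (ii), and with \eqref{eq:close} it proves (i).
\end{proof}

\subsection{From the loss to the certificate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\cL_1(\theta^*)=\eta\Lambda$. For every $\theta$, $\cL_{\rm MAE}(\theta)\ge RE(\theta)/(2N)$, so condition (a) gives
\[
\cL_1(\theta)/\eta\ge\cR(\theta)+8(2D+5)E(\theta).
\]
Suppose $\cL_1(\theta)\le\eta(\Lambda+1)$. By \eqref{eq:Lambda}, $\cR(\theta)\le2D+5$ and $E(\theta)\le1/8$. Proposition \ref{prop:cert} then yields
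\[
\Lambda\le\cR(\theta)+24E(\theta)\le\cL_1(\theta)/\eta .
\]
So $\min\cL_1=\eta\Lambda$, and the second part of the proposition applies with $\xi=\varepsilon/\eta$. For $\varepsilon=0$, part (i) covers every graph and gives $\cM_\theta=\cF$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pinn}]
Put $\nu=1/(1+2\mu)$. Every probe has $s_1=s_2$, so the residual vanishes at $h^*_r=T_r+s_r+\nu\rho_0\beta_{rp}$. Multiplying the first matrix of $f_1^{\rm agg}$ in $\theta^*$ by $\nu$ produces this output and does not increase $\cR$. The infimum of the objective is therefore at most $\eta\Lambda$.

For a prediction $h^*+d$, the residual at $r$ is $|(1+\mu)d_r-\mu d_p|/\dt_0$. The two residuals of a probe thus add up to at least $|d_1|+|d_2|$. Moreover $|h^*_1-\cF(\cG)_1|\le(1-\nu)R\le2\mu R$. Hence $\cL_{\rm PINN}(\theta)\ge R\,\sigma(E(\theta)-2\mu)/14$, and condition (a) gives
\[
\cR(\theta)+8(2D+5)\,\sigma\bigl(E(\theta)-2\mu\bigr)\le\Lambda+\varepsilon/\eta .
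\]
It follows that $\cR(\theta)\le2D+5$, that $E(\theta)\le1/8+2\mu\le1/4$, and that $\cR(\theta)+24E(\theta)\le\Lambda+\varepsilon/\eta+48\mu$. Apply Proposition \ref{prop:cert}.
\end{proof}

\section{Optimality of the rate and of the amplitude}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $\zeta=\varepsilon/(3\eta)$. In $\theta^*$, add the bias $\zeta$ to the output coordinate used by $f_1^{\rm agg}$, and add the biases $\mp b\rho_0\zeta$ to the two neurons that compute $\sigma(\pm a\cF(\cG)_r)$. The penalty $\cR$ grows by at most $3\zeta$, and the output becomes
\[
\cF(\cG)_r+\frac ba\,\zeta\,(\rho_r\deg r-\rho_0).
\]
This is still exact on the training set, so the excess loss is at most $\varepsilon$.

Let $\ell=\log(1/a)\le\log(2m+3)$. Then $t=e^{\ell/(mL-1)}$ and $b=e^{-\ell/(m+1)}$, so
\[
2a=(t-1)+(1-b)\le\frac{t\,\ell}{mL-1}+\frac{\ell}{m+1}\le\frac{4\ell}{m-1}.
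\]
With $b>1/3$ this gives $b/a\ge(m-1)/(6\ell)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:amp}]
Put $k=\lfloor D/3\rfloor$ and $w=(2/3)^k$. On the training set, $w|\beta_{rp}|\le1/13$ and $w|\cF(\cG)_r|\le3/13$. Number the layers of $f_1^{\rm agg},f_1^{\rm up},\dots,f_L^{\rm up}$ from $1$ to $D$, and note that $D-k\ge m+1$. We construct an interpolant.

Layer $1$ computes $\sigma(w\beta+1/13)$, and single unit weights carry this value to layer $m+1$. That layer adds $wT+ws+(3-\rho_0)/13$, which gives the nonnegative number $w\cF(\cG)_r+3/13$. Single unit weights carry it to layer $D-k$. The last $k$ layers use at most two weights of modulus $3/2$ each, arranged as in $\theta^*$. The first of them removes the offset with at most two biases of modulus $9/26$. The output is $(3/2)^kw\cF(\cG)_r=\cF(\cG)_r$.

The biases have total mass at most $1$, so the penalty of this interpolant is at most
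\[
(D-k)+3k+2w+1\le\tfrac53D+2\le2D-2 .
\]
Any $\theta$ with $\cL_1(\theta)\le\inf\cL_1+\eta$ therefore has $\cR(\theta)\le2D-1\le\Lambda-1$.

Now use probes as test graphs, with amplitude $K$, diffusivity $K$ and time step $1/K$. The first part of Proposition \ref{prop:cert} does not involve the training set, and it shows that $E(\theta)\ge1/24$ on these probes. Their exact values at cell $1$ are $\pm K$, so the relative error on one of them is at least $1/24$.
\end{proof}

\end{document}
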